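\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{\arabic{cond}*}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Xb}{\bar{X}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Convergence Proof for the Distributed Adaptive Signal Fusion Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main convergence theorem for the distributed adaptive signal fusion (DASF) algorithm, due to Musluoglu, Hovine and Bertrand. The theorem asserts convergence to a stationary point under three conditions, two of which have a basic and an alternative form. We give a short elementary proof under weaker hypotheses than the basic forms. In particular, the local solution sets only need to be lower semicontinuous. Two counterexamples show that the theorem is false under either alternative form as printed. Our proof also covers corrected versions of both alternatives, and the corrected constraint qualification is shown to be sharp.
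\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} DASF algorithm \cite{part1} computes an optimal spatial filter in a sensor network without gathering the raw signals in one place. The nodes take turns in solving a compressed copy of the network-wide problem. Its main guarantee, \cite[Theorem~6]{part2}, states that the iterates converge to a Karush--Kuhn--Tucker (KKT) point. The hypotheses are a constraint qualification (Condition 1a or 1b), well-posedness of the local problems (Condition 2), and a finiteness requirement (Condition 3a or 3b).

The proof in \cite{part2} applies Berge's maximum theorem to the update map and uses a separate lemma to identify its values at accumulation points. It then shows by contradiction that the steps vanish, shows that the iterates approach their accumulation set, and combines the two facts. Stationarity is proved once under Condition 1a and again under Condition 1b, the second time through a block elimination in a supplement.

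Later work treats variants of the algorithm, such as one for fractional programs \cite{frac}. The non-smooth variants \cite{nsconf,nsjour} require per-node constraints and refer to \cite{part2} for convergence to a single point. The analysis of inexact solvers \cite{inexact} assumes a sufficient decrease property that an exact solver need not have, and cites \cite{part2} for the passage from local to global stationarity. We know of no simpler proof of the original theorem than the one in \cite{part2}.

In this paper, we prove the theorem from three short lemmas. The main simplification is to approximate a solution of the limiting local problem, instead of taking limits of the computed solutions. Doing so once shows that an accumulation point solves its own local problem. Doing so again shows that the next iterates have the same limit. Berge's theorem, upper semicontinuity, and the auxiliary results on vanishing steps and accumulation sets are then unnecessary. The only outside result in the proof is the existence of Lagrange multipliers.

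From \cite{part2} we keep the descent property, the propagation of a limit from node to node, and the linear system relating the multipliers of different nodes. The overall descent scheme is classical \cite{zangwill}, and our last step is the argument of Mor\'e and Sorensen \cite[Lemma~4.10]{more} for an isolated accumulation point.

We do not prove all four combinations of conditions listed in \cite[Theorem~6]{part2}, because \emph{three of them are false}. Under Condition 1b, the algorithm can stop at a non-stationary point of a strongly convex quadratic program. Under Condition 3b, it can fail to converge. We have not seen either failure reported. We prove the remaining combination (1a, 2, 3a) in full, and the same proof covers corrected forms of Conditions 1b and 3b.

Section \ref{sec:review} recalls the algorithm and the published statement. Section \ref{sec:proof} contains the entire convergence proof. The counterexamples follow in Section \ref{sec:examples}, and Section \ref{sec:fixes} examines the corrected conditions.

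\textbf{Notation:} We write $[U;V]$ for vertical stacking, $\|\cdot\|$ for the Frobenius norm, and $\nabla_k$ for the gradient with respect to the block $X_k$. The superscript $i$ counts iterations. Conditions without a star are those of \cite{part2}, and starred conditions are the ones used here.

\section{Review of the DASF Framework}\label{sec:review}

\subsection{Problem Description}
Let $\mc K=\{1,\dots,K\}$, $K\geq2$, be the nodes of a connected graph. Node $k$ holds the block $X_k\in\R^{M_k\times Q}$ of the variable $X=[X_1;\dots;X_K]\in\R^{M\times Q}$. The global problem is
\begin{equation}\label{eq:P}
\begin{aligned}
\mathbb P:\ \text{minimize}\quad & f(X)\\
\text{subject to}\quad & h_j(X)\leq0,\quad j\in\mc J_I,\\
& h_j(X)=0,\quad j\in\mc J_E.
\end{aligned}
\end{equation}
It has $J$ constraints and feasible set $\mc S$, and all functions are continuously differentiable. In \cite{part1,part2} they depend on $X$ through $X^T\mathbf y$ and $X^TB$, for a signal $\mathbf y$ whose statistics are taken as exact and a matrix $B$. We do not use this structure, and $B=I_M$ puts any problem \eqref{eq:P} in that form.

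Let $L(X,\bl)=f(X)+\sum_j\lambda_jh_j(X)$. A vector $\bl\in\R^J$ is \emph{admissible} at $X\in\mc S$ if $\lambda_j\geq0$ and $\lambda_jh_j(X)=0$ for all $j\in\mc J_I$. The point $X$ is \emph{stationary}, or a KKT point, if $\nabla_XL(X,\bl)=0$ for some admissible $\bl$. The multiplier rule \cite[Theorem~12.1]{nw} says that a minimizer of a problem of the form \eqref{eq:P} is stationary if the gradients of the active constraints are linearly independent there (LICQ).

\subsection{The DASF Algorithm}
For each node $q$, fix a spanning tree that contains all edges at $q$. (Remark \ref{rem:trees} allows it to vary.) Deleting $q$ splits this tree into \emph{branches}. The branches and the singleton $\{q\}$ form a partition $\mc P_q$ of $\mc K$, whose members we call \emph{cells}.

The local variable $W$ of node $q$ stacks a matrix $W_q\in\R^{M_q\times Q}$ and one matrix $G_{\mc B}\in\R^{Q\times Q}$ per branch $\mc B$. Define the matrix $C_q(X)$ by
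\[
[C_q(X)W]_k=\begin{cases}W_q,&k=q,\\ X_kG_{\mc B},&k\in\mc B,\end{cases}
\]
and let $E_q(X)=[X_q;I_Q;\dots;I_Q]$. Both are continuous in $X$, and $C_q(X)E_q(X)=X$. For $Y=[Y_1;\dots;Y_K]$, the equation $C_q(X)^TY=0$ is equivalent to
\begin{equation}\label{eq:CT}
Y_q=0\quad\text{and}\quad\sum_{k\in\mc A}X_k^TY_k=0\quad\forall\mc A\in\mc P_q.
\end{equation}
The local problem of node $q$ at $X$ is
\begin{equation}\label{eq:local}
\underset{W}{\text{minimize}}\ f(C_q(X)W)\quad\text{subject to}\ C_q(X)W\in\mc S.
\end{equation}

Some solvers return only normalized solutions, for instance ordered eigenvectors. To include them, we fix a closed set $\mc Z\subseteq\R^{M\times Q}$ and let $\mc F_q(X)$ be the set of minimizers $W$ of \eqref{eq:local} for which $C_q(X)W\in\mc Z$. The choice $\mc Z=\R^{M\times Q}$ gives \cite[Algorithm~1]{part2}. It is understood whenever we discuss the unstarred conditions, except in Example \ref{ex:gevd}.

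At iteration $i$, node $q=(i\bmod K)+1$ computes
\begin{equation}\label{eq:update}
\begin{aligned}
\widetilde X^{i+1}&\in\underset{W\in\mc F_q(X^i)}{\operatorname{argmin}}\ \|W-E_q(X^i)\|,\\
X^{i+1}&=C_q(X^i)\widetilde X^{i+1}.
\end{aligned}
\end{equation}
Throughout, $(X^i)_i$ is any sequence obeying \eqref{eq:update}. A \emph{fixed point} is a point $\Xb$ that no update moves. Equivalently, $E_q(\Xb)\in\mc F_q(\Xb)$ for every $q$. We make one standing assumption.

\begin{asmp}\label{as:compact}
The set $\mc L=\{X\in\mc S: f(X)\leq f(X^1)\}$ is compact.
\end{asmp}

This holds if all sublevel sets in $\mc S$ are compact, or if that of a feasible $X^0$ is, as in \cite[Assumption~3]{part2}.

\subsection{The Published Statement}
At a given point $X$, define linear maps from $\R^J$ to $\R^{Q\times Q}$ by
\[
H_k\bl=\sum_j\lambda_jX_k^T\nabla_kh_j(X),\qquad H_{\mc A}=\sum_{k\in\mc A}H_k.
\]
The standing assumptions of \cite{part2} are that $\mathbb P$ has a non-empty solution set depending continuously on its data, LICQ at its solutions, and compact sublevel sets. In our notation, the further conditions are as follows.
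\begin{itemize}
\item[1a.] At every fixed point, $H_{\mc K}$ is injective.
\item[1b.] At every fixed point, $\bigcap_{\mc A\in\mc P_q}\ker H_{\mc A}=\{0\}$ for all $q$.
\item[2.] The local problems also satisfy the standing assumptions. In particular, $\mc F_q$ has non-empty values and is upper and lower semicontinuous.
\item[3a.] $\mathbb P$ has finitely many stationary points.
\item[3b.] Each local problem has finitely many solutions, or the solver can return only finitely many of them.
\end{itemize}
Theorem 6 of \cite{part2} asserts that $(X^i)_i$ converges to a stationary point under (1a or 1b), 2, and (3a or 3b).

Condition 2 concerns the region visited by the algorithm, including its accumulation points. No problem satisfies it at every $X$, since $\mc F_q(0)$ is empty or unbounded. Our proof needs it only at accumulation points, while our counterexamples satisfy it on an open set containing all of $\mc L$.

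\section{Convergence and Stationarity}\label{sec:proof}

\subsection{Convergence of the Objective}
\begin{lem}\label{lem:descent}
The sequence $(X^i)_i$ has an accumulation point. Every accumulation point $\Xb$ lies in $\mc S\cap\mc Z$, and $f(X^i)\to f(\Xb)$.
\end{lem}
\begin{proof}
For $i\geq1$ we have $X^i\in\mc S\cap\mc Z$. Thus $E_q(X^i)$ is feasible in \eqref{eq:local}, and $f(X^{i+1})\leq f(X^i)$. The iterates therefore stay in the compact set $\mc L\cap\mc Z$, and the monotone sequence $f(X^i)$ has the same limit as its subsequences.
\end{proof}

\subsection{Stationarity of Fixed Points}
\begin{cond}\label{c:1}
At every fixed point, the equations
\begin{equation}\label{eq:system}
H_{\mc A}\bl(q)=\sum_{k\in\mc A}H_k\bl(k)\quad\forall q\in\mc K,\ \mc A\in\mc P_q
\end{equation}
imply $\bl(1)=\dots=\bl(K)$.
\end{cond}

Condition 1a implies Condition \ref{c:1}. Indeed, summing \eqref{eq:system} over the cells gives $H_{\mc K}\bl(q)=\sum_kH_k\bl(k)$, whose right side does not depend on $q$.

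\begin{lem}\label{lem:kkt}
Under Condition \ref{c:1}, every fixed point $\Xb$ is stationary.
\end{lem}
\begin{proof}
The local constraint gradients $C_q(\Xb)^T\nabla h_j(\Xb)$ are linearly independent. To see this, let $\bmu$ be the coefficients of a vanishing combination. By \eqref{eq:CT}, $H_{\mc A}\bmu=0$ for all $\mc A\in\mc P_q$. Then $\bl(q)=\bmu$, with $\bl(k)=0$ for $k\neq q$, solves \eqref{eq:system}, so $\bmu=0$.

The local minimizer $E_q(\Xb)$ therefore has a multiplier $\bl(q)$, admissible at $\Xb$, with $C_q(\Xb)^T\nabla_XL(\Xb,\bl(q))=0$. By \eqref{eq:CT},
\[
\nabla_qL(\Xb,\bl(q))=0,\qquad H_{\mc A}\bl(q)=-\sum_{k\in\mc A}\Xb_k^T\nabla_kf(\Xb)
\]
for all $q$ and $\mc A\in\mc P_q$. The cell $\{k\}\in\mc P_k$ gives $-\Xb_k^T\nabla_kf(\Xb)=H_k\bl(k)$, which turns the second equation into \eqref{eq:system}. Hence all $\bl(q)$ equal one vector $\bl$, and the first equation gives $\nabla_XL(\Xb,\bl)=0$.
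\end{proof}

\subsection{Accumulation Points}
We keep only the following part of Condition 2.
\begin{cond}\label{c:2}
At every accumulation point $\Xb$, each $\mc F_q$ is non-empty and lower semicontinuous. The latter means that $\operatorname{dist}(W,\mc F_q(X))\to0$ as $X\to\Xb$, for every $W\in\mc F_q(\Xb)$.
\end{cond}

\begin{lem}\label{lem:shift}
Assume Condition \ref{c:2}, and let $X^i\to\Xb$ along an infinite index set $\mc I$. Then $X^{i+1}\to\Xb$ along $\mc I$, and $\Xb$ is a fixed point.
\end{lem}
\begin{proof}
After splitting $\mc I$ into at most $K$ parts, we may assume that the same node $q$ updates at all $i\in\mc I$. Limits are taken along $\mc I$. Take any $W\in\mc F_q(\Xb)$, and choose $W^i\in\mc F_q(X^i)$ with $W^i\to W$. Since $W^i$ and $\widetilde X^{i+1}$ solve the same problem, Lemma \ref{lem:descent} gives
\begin{align*}
f(C_q(\Xb)W)&=\lim f(C_q(X^i)W^i)\\
&=\lim f(X^{i+1})=f(\Xb).
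\end{align*}
So $f(\Xb)$ is the optimal value of the local problem at $\Xb$. As $\Xb\in\mc S\cap\mc Z$, this means that $E_q(\Xb)\in\mc F_q(\Xb)$.

We may therefore take $W=E_q(\Xb)$ above. The selection rule \eqref{eq:update} then yields
\[
\|\widetilde X^{i+1}-E_q(X^i)\|\leq\|W^i-E_q(X^i)\|\to0,
\]
so $X^{i+1}\to C_q(\Xb)E_q(\Xb)=\Xb$. The argument now applies in turn to $\mc I+1,\dots,\mc I+K-1$, and gives $E_k(\Xb)\in\mc F_k(\Xb)$ for every node $k$.
\end{proof}

\subsection{Convergence to a Stationary Point}
\begin{cond}\label{c:3}
The set $\mc Z$ contains only finitely many stationary points of $\mathbb P$.
\end{cond}

\begin{thm}\label{thm:main}
Under Conditions \ref{c:1}, \ref{c:2} and \ref{c:3}, the sequence $(X^i)_i$ converges to a stationary point of $\mathbb P$. In particular, it does so under Conditions 1a, 2 and 3a.
\end{thm}
\begin{proof}
By Lemmas \ref{lem:descent}--\ref{lem:shift}, accumulation points exist and are stationary points in $\mc Z$, so there are finitely many. Take one of them, $\Xb$, and a closed ball around it that contains no other. Let $\mc I$ be the infinite set of indices $i$ for which $X^i$ lies in this ball. By compactness, $X^i\to\Xb$ along $\mc I$. Lemma \ref{lem:shift} then gives $i+1\in\mc I$ for all large $i\in\mc I$. Hence $\mc I$ contains all large integers, and $X^i\to\Xb$.
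\end{proof}

\begin{rem}\label{rem:trees}
If the trees vary with $i$, split $\mc I$ in Lemma \ref{lem:shift} according to the rooted tree in use, for which there are finitely many possibilities. The proof then shows that $\Xb$ is a fixed point for some choice of one tree per node. Theorem \ref{thm:main} thus holds when its conditions are imposed for each such choice among the trees used.
\end{rem}

\section{Selected Counterexamples}\label{sec:examples}
The following examples rule out the other three combinations in the published statement.

\subsection{Constrained Least Squares and Condition 1b}
\begin{ex}\label{ex:path}
Take the path $1-2-3-4$, with $Q=M_k=1$. Let $\one$ be the all-ones vector and $\ba=\one+\frac14[1;-1;1;-1]$, and consider
\begin{equation}\label{eq:ex1}
\begin{aligned}
\text{minimize}\quad&\tfrac12\|\bx-\ba\|^2\\
\text{subject to}\quad&x_1+x_4=2,\quad x_2+x_3=2.
\end{aligned}
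\end{equation}
The only stationary point is $\ba$. Every feasible point satisfies $x_1-x_2=x_3-x_4$.

Start at $\bx^0=\one$. Nodes 1 and 2 multiply $x_3$ and $x_4$ by a common scalar, and nodes 3 and 4 do the same to $x_1$ and $x_2$. Every feasible point reachable in one update therefore has $x_1=x_2$ and $x_3=x_4$. For such a point, $\bx-\one$ is orthogonal to $\ba-\one$, so $f(\bx)=f(\one)+\frac12\|\bx-\one\|^2$. The algorithm stays at the non-stationary point $\one$ forever.
\end{ex}

\begin{prop}\label{prop:path}
Example \ref{ex:path} satisfies the standing assumptions of \cite{part2} and Conditions 1b, 2, 3a and 3b.
\end{prop}
\begin{proof}
See Appendix \ref{app:path}.
\end{proof}

The failure is not confined to one starting point. Let $\bx^0$ be feasible, with $\|\bx^0-\ba\|<3/4$ and $x_1^0<x_2^0$. By descent, all iterates have positive entries, so each update preserves the sign of $x_1-x_2=x_3-x_4$. Since $a_1-a_2=1/2$, the iterates stay away from $\ba$.

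The error lies in \cite[Lemma~3]{part2}, which in our terms claims that Condition 1b implies Condition \ref{c:1}. At $\bx=\one$, however, \eqref{eq:system} has the solution $\bl(1)=\bl(2)=[1;-1]$, $\bl(3)=\bl(4)=0$. The elimination used to prove that lemma adds rows from other blocks to a diagonal block, which can lower the rank of that block. Example \ref{ex:path} also contradicts Theorem 2 and Corollary 4 of \cite{part2}.

\subsection{A Spiral Valley and Condition 3b}
Uniqueness of the local solutions does not prevent a continuum of accumulation points. This is known for block coordinate descent \cite{bolte}, and spiral counterexamples exist for other methods \cite{bauschke,tao}. We adapt the spiral valley known from gradient descent \cite{curry,absil}.

\begin{ex}\label{ex:spiral}
Take $K=2$ and $Q=1$, with $X_1=[\bu;s]$ and $X_2=[\bv;t]$, where $\bu,\bv\in\R^2$ and $s,t\in\R$. Consider
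\begin{equation}\label{eq:ex2}
\begin{aligned}
\text{minimize}\quad&\tfrac12\|X_1-X_2\|^2+\varepsilon\psi(\bu)\\
\text{subject to}\quad&s=1.
\end{aligned}
\end{equation}
Write $\bu=(1+\rho)[\cos\theta;\sin\theta]$. The function $\psi$ vanishes on the unit circle, and for $0<|\rho|<1/2$ it is given by
\begin{equation}\label{eq:psi}
\psi(\bu)=\rho^4e^{\sin\phi},\qquad\phi=\theta+8\log|\rho|.
\end{equation}
\end{ex}

\begin{prop}\label{prop:spiral}
There are an extension of $\psi$ to $\R^2$, an $\varepsilon>0$ and a feasible $X^0$ for which Example \ref{ex:spiral} satisfies the standing assumptions of \cite{part2} and Conditions 1a, 1b, 2 and 3b, but $(X^i)_i$ does not converge.
\end{prop}
\begin{proof}
See Appendix \ref{app:spiral}.
\end{proof}

This example also contradicts \cite[Theorem~5]{part2}.

\section{Fixes for the Alternative Conditions}\label{sec:fixes}

\subsection{Replacing Condition 1b}
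Condition 1a forces $J\leq Q^2$, and Condition 1b was introduced to allow more constraints. Condition \ref{c:1} allows this as well.

\begin{prop}\label{prop:suff}
Condition \ref{c:1} holds in each of the following cases.
\begin{enumerate}
\item Condition 1b holds and some node is adjacent to all others.
\item The network is a tree and, at every fixed point,
\begin{equation}\label{eq:cut}
\ker H_{\mc A}\cap\ker H_{\mc K\setminus\mc A}=\{0\}
\end{equation}
whenever $\mc A$ and $\mc K\setminus\mc A$ are the two sides of an edge.
\end{enumerate}
\end{prop}
\begin{proof}
Consider a solution of \eqref{eq:system}.

1) If $p$ is adjacent to all other nodes, its cells are singletons, so $H_k\bl(k)=H_k\bl(p)$ for all $k$. Then \eqref{eq:system} reads $H_{\mc A}(\bl(q)-\bl(p))=0$ for $\mc A\in\mc P_q$, and Condition 1b gives $\bl(q)=\bl(p)$.

2) Each side of an edge $pq$ is a union of cells of $\mc P_p$ and also a union of cells of $\mc P_q$. Summing \eqref{eq:system} over these cells puts $\bl(p)-\bl(q)$ in both kernels in \eqref{eq:cut}. Neighbors therefore have equal multipliers.
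\end{proof}

So Condition 1b needs no change in fully connected and star networks. On a tree with $J\leq2Q^2$, which is the bound given in \cite{part2}, the requirement \eqref{eq:cut} holds for almost every tuple $(H_1,\dots,H_K)$. For general networks, the next result shows that Condition \ref{c:1} is exactly what Condition 1b lacks.

\begin{prop}\label{prop:sharp}
Let the constraints be affine equalities. Suppose that at some $\Xb\in\mc S$ the property in Condition 1b holds and the property in Condition \ref{c:1} fails. Then, for a suitable objective $f(X)=\frac12\|X-A\|^2$, the point $\Xb$ is fixed but not stationary.
\end{prop}
\begin{proof}
Take a solution of \eqref{eq:system} whose vectors are not all equal, and set $A_k=\Xb_k+\sum_j\lambda_j(k)\nabla_kh_j$. Then
\[
\nabla_kL(\Xb,\bmu)=\sum_j(\mu_j-\lambda_j(k))\nabla_kh_j.
\]
By \eqref{eq:CT} and \eqref{eq:system}, $C_q(\Xb)^T\nabla_XL(\Xb,\bl(q))=0$ for every $q$. The local problems are convex, so $\Xb$ is a fixed point. If $\Xb$ were stationary with multiplier $\bmu$, then $H_k\bmu=H_k\bl(k)$ for all $k$. Equation \eqref{eq:system} and Condition 1b would give $\bl(q)=\bmu$ for all $q$, a contradiction.
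\end{proof}

\subsection{Replacing Condition 3b}
Condition 3b was meant for problems whose symmetries are removed by the solver. Condition \ref{c:3} handles them by counting normalized stationary points of the global problem, instead of solutions of each local problem. It gives a precise form to the finiteness of ``reachable stationary points'' mentioned in \cite[Theorem~2]{nsconf}.

\begin{ex}\label{ex:gevd}
Consider maximizing $\operatorname{tr}(X^TR_1X)$ subject to $X^TR_2X=I_Q$, with $R_1$ symmetric and $R_2$ positive definite. An eigenvector solver corresponds to the closed set $\mc Z$ on which $X^TR_1X$ is diagonal with non-increasing diagonal entries.

Condition 1a holds because, on $\mc S$, the matrices $X^T\nabla h_{ml}=\mathbf e_m\mathbf e_l^T+\mathbf e_l\mathbf e_m^T$, $l\leq m$, are independent \cite{part2}. A stationary point satisfies $R_1X=R_2X\Lambda$ with $\Lambda=X^TR_1X$. If it lies in $\mc Z$, its columns are normalized generalized eigenvectors. Hence Condition \ref{c:3} holds when the pencil $(R_1,R_2)$ has simple eigenvalues.

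Finally, suppose that at the accumulation points each $C_q$ has full column rank and the $Q+1$ largest eigenvalues of each local pencil are distinct. The corresponding $Q$ leading eigenvectors then vary continuously up to sign. Condition \ref{c:2} holds, and Theorem \ref{thm:main} applies.
\end{ex}

\section{Conclusion}
Lower semicontinuity of the local solution sets and the nearest-solution rule imply that every accumulation point of the DASF algorithm is fixed, and that an isolated one is the limit. Agreement of the local multipliers makes that limit stationary. This proves \cite[Theorem~6]{part2} under Conditions 1a, 2 and 3a. Conditions 1b and 3b are insufficient as printed, and Conditions \ref{c:1} and \ref{c:3} replace them within the same proof.

\appendices
\section{ }\label{app:path}
\begin{proof}[Proof of Proposition \ref{prop:path}]
Since $\|\one-\ba\|=1/2$ and all $a_k\geq3/4$, the set $\mc L$ lies in the open positive orthant. There, each $C_q(\bx)$ has full column rank and the two local constraints are independent. The global and local problems are thus strongly convex quadratic programs with independent affine equality constraints. Each has compact sublevel sets and a unique stationary point, which is its solution. That point is determined by a non-singular linear system, so it depends continuously on the data. This gives the standing assumptions and Conditions 2, 3a and 3b.

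To check Condition 1b, we find all fixed points in $\mc S$. From a feasible $\bx$, nodes 2 and 3 can move along the lines with respective directions
\[
\mathbf d_2=[-x_4;-x_3;x_3;x_4],\quad \mathbf d_3=[x_1;x_2;-x_2;-x_1].
\]
At a fixed point, $\bx-\ba$ is therefore orthogonal to $\mathbf d_3$ and to $\mathbf d_3-\mathbf d_2=2[1;1;-1;-1]$. If $x_1\neq x_2$, these two vectors span the direction space of the plane $\mc S$, so $\bx=\ba$. If $x_1=x_2$, then $x_3=x_4$, and orthogonality to the second vector gives $\bx=\one$.

On $\mc S$ we have $H_1=[x_1,0]$, $H_4=[x_4,0]$ and $H_{\mc K}=[2,2]$. Every $\mc P_q$ has $\{1\}$ or $\{4\}$ as a cell, and $H_{\mc K}$ is the sum of $H_{\mc A}$ over its cells. Since $x_1x_4\neq0$ at both $\ba$ and $\one$, Condition 1b holds.
\end{proof}

\section{ }\label{app:spiral}
\begin{proof}[Proof of Proposition \ref{prop:spiral}]
\emph{Construction.} Formula \eqref{eq:psi}, with value $0$ on the unit circle, defines a function $\psi_0$ on $\R^2\setminus\{0\}$. It is $C^2$, because its derivatives of order $m\leq2$ are $O(|\rho|^{4-m})$ near the circle. Let $\mc R$ be the annulus $|\rho|<1/2$. Take a smooth cutoff $0\leq\chi\leq1$ that equals $1$ on $\mc R$ and has compact support in $\R^2\setminus\{0\}$, and put
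\[
\psi=\chi\psi_0+(1-\chi)(1+\|\bu\|^2).
\]
This function is coercive, is positive off the unit circle, and has a bounded Hessian. In $\mc R$ and off the circle,
\begin{equation}\label{eq:grad}
\nabla\psi=\rho^3e^{\sin\phi}\Big[(4+8\cos\phi)\,\mathbf e_r+\frac{\rho\cos\phi}{1+\rho}\,\mathbf e_\theta\Big],
\end{equation}
where $\mathbf e_r,\mathbf e_\theta$ are the polar unit vectors. The two coefficients never vanish together. The critical points of $\psi$ in $\mc R$ are therefore exactly the points of the circle.

Choose $\bu^0$ with $0<\psi(\bu^0)<\inf_{\R^2\setminus\mc R}\psi$, and let $X_1^0=X_2^0=[\bu^0;1]$. On the sublevel set of $X^0$ we have $\bu\in\mc R$ and $\|X_1-X_2\|^2\leq2\varepsilon\psi(\bu^0)$. For small $\varepsilon$, this set lies in the open set
\[
\mc U=\{s>0,\ \|\bv\|<2,\ |t-1|<1/2\}.
\]

\emph{Hypotheses.} The global problem has compact sublevel sets and satisfies LICQ. Its solution set $\mc X^*$ is a circle. When the data matrix $B=I_6$ is perturbed, the solution set becomes $B^{-T}\mc X^*$, which varies continuously. On $\mc S$ we have $H_{\mc K}=s=1$, so Conditions 1a and 1b hold.

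Let $X\in\mc U$. After its constraint is eliminated, node 1 minimizes
\begin{equation}\label{eq:node1}
\tfrac12\|\mathbf w-g\bv\|^2+\tfrac12(1-gt)^2+\varepsilon\psi(\mathbf w)
\end{equation}
over $(\mathbf w,g)\in\R^2\times\R$. The Hessian of the quadratic part is positive definite, uniformly on $\mc U$. Thus \eqref{eq:node1} is strongly convex for small $\varepsilon$. At node 2, the constraint fixes the scaling of $X_1$ to $1/s$, and the remaining strongly convex problem sets $X_2$ to $X_1/s$.

Both local problems therefore have one non-degenerate affine constraint, compact sublevel sets and a unique solution. Since the Hessian of $\psi$ is bounded, strong convexity on the constraint hyperplane survives small changes of the data. The implicit function theorem then makes the solution continuous in the data. Conditions 2 and 3b follow.

\emph{Non-convergence.} After $n$ full rounds, $X_1=X_2=[\bu^n;1]$ for some $\bu^n$. Put $\bv=\bu^n$ and $t=1$ in \eqref{eq:node1}. The optimality equations are $\mathbf w-g\bv=-\varepsilon\nabla\psi(\mathbf w)$ and $g-1=\bv^T(\mathbf w-g\bv)$. Eliminating $g$ gives
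\begin{equation}\label{eq:rec}
\bu^n-\bu^{n+1}=\varepsilon\big(I_2+\bu^n(\bu^n)^T\big)\nabla\psi(\bu^{n+1}).
\end{equation}
If $\bu^{n+1}$ lies on the circle, then $\bu^n=\bu^{n+1}$. Since $\bu^0$ is off the circle, so is every $\bu^n$.

Suppose that $\bu^n\to\bar\bu$. Then $\bar\bu\in\mc R$ by descent, and $\nabla\psi(\bar\bu)=0$ by \eqref{eq:rec}, so $\|\bar\bu\|=1$. Thus $\rho_n\to0$, and the angles $\theta_n$ can be chosen to converge. It follows that
\[
\phi_n=\theta_n+8\log|\rho_n|\to-\infty.
\]
Put $c_n=2\varepsilon\rho_{n+1}^2e^{\sin\phi_{n+1}}$ and $b_n=4+8\cos\phi_{n+1}$, so that $c_n>0$ and $c_n\to0$. Equations \eqref{eq:grad} and \eqref{eq:rec} give
\[
\bu^n-\bu^{n+1}=c_n\rho_{n+1}\big(b_n\bar\bu+o(1)\big).
\]
Polar coordinates are smooth near $\bar\bu$, and the gradient of $\rho$ at $\bar\bu$ is $\bar\bu$. Hence $\rho_n/\rho_{n+1}=1+c_n(b_n+o(1))$ and $\theta_n-\theta_{n+1}=o(c_n)$. Therefore
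\begin{equation}\label{eq:phase}
\phi_n-\phi_{n+1}=8c_n\big(b_n+o(1)\big)\to0.
\end{equation}
As $\phi_n\to-\infty$, there are infinitely many $n$ for which $\phi_{n+1}<\phi_n$ and the interval $[\phi_{n+1},\phi_n]$ contains an odd multiple of $\pi$. Along these indices, \eqref{eq:phase} forces $\cos\phi_{n+1}\to-1$, so $b_n\to-4$. But then \eqref{eq:phase} gives $\phi_n<\phi_{n+1}$ for all large such $n$, a contradiction.
\end{proof}

\end{document}
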